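# COMPOSITION DEFECTS AND COARSE NOISE: LIMITS ON MEMORY IN COARSE-TO-FINE GENERATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lipschitz coarse-to-fine models with deterministic coarse dynamics and exact composition are known to generate conditionally independent states. We remove each of the last two hypotheses in turn. First, consider kernels on a compact space that are Wasserstein-Lipschitz in state and duration, and whose one-step and two-step transitions differ by at most $\delta$. In an $n$-step rollout on a fixed horizon, the states after the first change the forecast of any Lipschitz observable by $O(\sqrt\delta+n\delta)$. The constant does not depend on dimension, and the order is attained. Up to logarithms and a polynomial in the coarse dimension, the same rate bounds the Wasserstein distance from the whole rollout to conditionally independent sampling. Second, retain exact composition and let the coarse state solve a stochastic differential equation with bounded Lipschitz coefficients and $m$ Brownian motions. Decoder randomness can then persist, but the rollout filtration contains no Brownian motion of dimension greater than $m$. This holds when the restriction and decoder are Lipschitz. It also holds when they are only measurable, provided the coarse diffusion is uniformly elliptic on $\mathbb R^m$.

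## 1 INTRODUCTION

A coarse-to-fine simulator advances an inexpensive coarse model and lets a generative decoder fill in the unresolved scales. In a physical system, fluctuations at those scales can alter the later evolution. A basic question is whether the randomness drawn by the decoder can do the same.

Anonymous (2027) studied this question for transitions

$$Q_t(u)=G(\phi_t(Ru)),\tag{1}$$

built from a restriction $R:X\to C$, a deterministic coarse semigroup $\phi_t$, and a stochastic decoder $G$. Their answer is negative when the components are Lipschitz and $Q_sQ_t=Q_{s+t}$ holds exactly. After one initial random choice, all generated states are independent.

Trained models generally do not compose exactly, and many coarse models are stochastic. That paper leaves both cases open. In both cases conditional independence can fail, so the problem is to find the law that replaces it.

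Our main result does this for approximate composition. We keep the Lipschitz and compactness assumptions, and require only that two successive transitions are within $\delta$ of one transition of the same total duration. Theorem 1 shows that, on a fixed horizon, the influence of intermediate samples on later forecasts is at most of order

$$\sqrt\delta+n\delta,$$

where $n$ is the number of steps. No assumption is made on how well the decoder reproduces its coarse input. The theorem also bounds the distance between the joint laws of the rollout and of a conditionally independent sequence. That bound has an additional entropy factor, but the exponent of $\delta$ remains $1/2$ in every finite coarse dimension.

Theorem 2 shows that both terms are attained. Thus, at bounded sensitivity, a model with a small defect needs order $1/\delta$ decoder calls before intermediate randomness has an effect of order one, and that many calls can suffice. Section 4 derives consequences for continuous trajectories and for consistent Lipschitz models with several context frames.

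Our second result concerns exact composition over a coarse diffusion. The decoder can now turn coarse noise into persistent motion of coordinates that the coarse equation never moves. Theorem 5 shows that it cannot increase the number of independent Brownian motions, provided either the restriction and decoder are Lipschitz or the coarse diffusion is uniformly elliptic.

## 2 SETTING AND RELATION TO EXISTING THEORY

Let $(X,d)$ be a compact metric space, and scale time so that the horizon is one. Consider Markov kernels $Q_t$ on $X$ for $0\le t\le1$. The kernel $P=Q_0$ need not be the identity. In a product $Q_sQ_t$, the transition of duration $s$ is made first. We write $W_2$ for the quadratic Wasserstein distance and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. A subscripted $\delta_x$ is a point mass.

We assume that, for some $L\ge1$,

$$\operatorname{diam}X\le L,\qquad W_2(Q_s(x),Q_t(y))\le L\big(d(x,y)+|s-t|\big).\tag{2}$$

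The *composition defect* is at most $\delta\in[0,1]$ if

$$W_2\big((Q_sQ_t)(x),Q_{s+t}(x)\big)\le\delta\qquad(x\in X,\ s,t\ge0,\ s+t\le1).\tag{3}$$

By continuity, it suffices to know Eq. (3) at positive times.

The regularity hypotheses of Anonymous (2027) imply Eq. (2). If $R$, $\phi_t$ and $G$ have Lipschitz constants $L_R,L_\phi,L_G$, and coarse states move at speed at most $B$, take $L=\max\{1,\operatorname{diam}X,L_GL_\phi L_R,L_GB\}$. The factorization in Eq. (1) is not required, so the kernel may also use the entire previous fine state.

**Two measures of memory.** Fix $U_0=x$ and times $0=t_0\le t_1\le\dots\le t_n\le1$. The rollout draws $U_k\sim Q_{t_k-t_{k-1}}(U_{k-1})$. Its *forecast memory* is

$$\mathfrak m=\sup_{f,\ 1\le j<k\le n}\Big\|\mathbb E[f(U_k)\mid U_1,\dots,U_j]-\mathbb E[f(U_k)\mid U_1]\Big\|_2,$$

where $f$ ranges over 1-Lipschitz maps from $X$ to a Hilbert space. We condition on $U_1$ because even an exactly composing model may make a lasting random choice in its first step.

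The *direct sequence* draws $V_1\sim Q_{t_1}(x)$ and then, given $V_1$, draws $V_k\sim Q_{t_k-t_1}(V_1)$ independently for $k\ge2$. For weights $w_k\ge0$ summing to one, define

$$\mathfrak d^2=\inf\ \mathbb E\sum_k w_k\,d(U_k,V_k)^2,$$

with the infimum over couplings of the two entire sequences.

The pseudometric $\rho(u,v)=W_2(P(u),P(v))$ compares states through their reconstruction laws. For $\delta>0$, let $N_\delta$ be the smallest size of a $\delta$-net of $(X,\rho)$, and put $H=\log(2+N_\delta)$. For Eq. (1) with $C\subset\mathbb R^{d_c}$, a volume comparison gives

$$N_\delta\le(1+2L_G\operatorname{diam}C/\delta)^{d_c}.\tag{4}$$

**Related work.** The closest result is Theorem 1 of Anonymous (2027), which combines the structure of idempotent kernels (Blackwell, 1942) with a martingale argument. We borrow two ideas from that paper: adding forecast variances over short intervals, and coupling two sequences one step at a time. Its path-law bound assumes exact composition and is proportional to the coarse recovery error. Its treatment of approximate composition consists of one Gaussian example.

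Almost idempotent quantum channels have been studied in the completely bounded norm (Kitaev, 2024), where they need not be uniformly close to idempotent ones (Li et al., 2026). Wasserstein perturbation theory compares a chain with a given reference chain (Rudolf and Schweizer, 2018). Here no exactly composing reference is supplied, and our proof does not construct one.

For deterministic simulators, Shikhman (2026) proposes the composition defect as a diagnostic, and Nadeem et al. (2026) bound prediction error using the defect and the one-step error. Neither result concerns dependence between samples. Hassan et al. (2026) train stochastic kernels with a composition loss. They scale the noise by the square root of the duration, which falls outside Eq. (2).

The criterion of Rogers and Pitman (1981) relates coarse and fine Markov processes under exact coarse recovery, which we do not assume. The quantity bounded in Theorem 5 is the Brownian part of the multiplicity of a filtration (Davis and Varaiya, 1974).

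## 3 STABILITY OF THE TEMPORAL LAW

**Theorem 1.** *Assume Eqs. (2) and (3). For every initial state, time grid and choice of weights:*

1. *The forecast memory satisfies*
$$\boxed{\ \mathfrak m\le40L^{3/2}\sqrt\delta+Ln\delta.\ }\tag{5}$$

2. *If $0<\delta\le1/2$, then*
$$\boxed{\ \mathfrak d\le c_LH^{3/2}\log(1/\delta)\sqrt\delta+Ln\delta,\ }\tag{6}$$
*where $c_L$ depends only on $L$.*

**Remark.** At $\delta=0$, part 1 says that $U_2,\dots,U_n$ are independent given $U_1$. Choosing $t_1=0$ recovers the mixture-of-products formula of Anonymous (2027). For Eq. (1) with $L$ and $L_G\operatorname{diam}C$ bounded, the first term in Eq. (6) is $O(d_c^{3/2}\log^{5/2}(1/\delta)\sqrt\delta)$, whatever the fine dimension.

The main difficulty is that time regularity controls a transition to accuracy $\delta$ only over durations of order $\delta$. Splitting the horizon into such steps takes $1/\delta$ compositions, whose defects can add up to order one. Appendix A instead splits the variance recursively along a binary tree. The errors at each level then add in quadrature, and the variance left at the leaves is bounded by the variances higher in the tree.

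Passing from forecasts to joint laws requires a separate argument, because closeness of individual expectations does not give closeness in $W_2$ at the same rate. Appendix B shows that a generated state nearly keeps its reconstruction law when it is reconstructed again. A single Hilbert-valued observable then suffices to distinguish these laws.

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties for $t_k=k/n$ and $w_k=1/n$.*

1. *For every $n\ge10$ and $0<\delta\le1/10$, some model of the form (1), with compact $X,C\subset\mathbb R^3$, satisfies Eqs. (2) and (3) with $L=3$ and has an initial state for which*
$$\min(\mathfrak m,\mathfrak d)\ge c\min\{1,\sqrt\delta+n\delta\}.$$

2. *For $n=12$ and every integer $N\ge100$, some model of the form (1) on compact metric spaces has $L=3$, defect at most $1/N$, and $\mathfrak d\ge c$.*

Since $\mathfrak m\le L$, the worst forecast memory in this range has exact order $\min\{1,\sqrt\delta+n\delta\}$. For these three-dimensional models, Eq. (6) is sharp up to logarithms. Part 2 shows that, on general metric spaces, no bound on $\mathfrak d$ that depends only on $L,n,\delta$ can vanish with $\delta$. Appendix C gives the constructions.

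## 4 CONTINUOUS TRAJECTORIES AND LONGER CONTEXTS

An ensemble forecast is often expected to spread out while each member changes little from one frame to the next. A small defect limits how far both can happen.

**Corollary 3.** *Under Eqs. (2) and (3), if $X$ is a subset of a Hilbert space, then for $1\le k<n$,*

$$\big\|U_k-\mathbb E[U_k\mid U_1]\big\|_2\le\|U_{k+1}-U_k\|_2+40L^{3/2}\sqrt\delta+Ln\delta.$$

*Proof.* Conditional expectation minimizes squared error, so the left side is at most $\|U_k-\mathbb E[U_{k+1}\mid U_1]\|_2$. Insert $\mathbb E[U_{k+1}\mid U_1,\dots,U_k]$ and apply Jensen's inequality and Eq. (5). □

A common way to add memory is to condition on the last $q$ frames. A *$q$-frame model* draws the next frame from a kernel whose arguments are those frames, the lags between them, and the lead time. Call it *consistent* if, from every initial context, the joint law on any grid in $[0,1]$ is a marginal of the joint law on any refinement. Repeated times are allowed.

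**Corollary 4.** *Suppose a consistent $q$-frame model on compact $X$ is $W_2$-Lipschitz in all its arguments, including at zero lags. For each initial context, there are a random $\Lambda\in X^q$ and laws $\mu_t(\lambda)$, Lipschitz in $(t,\lambda)$, such that on every grid in $[0,1]$,*

$$\operatorname{Law}(U_{t_1},\dots,U_{t_n})=\mathbb E\bigotimes_k\mu_{t_k}(\Lambda).$$

*Proof.* Starting from $q$ frames with zero lags, generate $q$ new frames, all at time $t$. This defines a kernel $\widetilde Q_t$ on $X^q$. Successive optimal couplings give Eq. (2) for some $L$, and consistency gives $\delta=0$.

Refine the grid so that it has two blocks of $q$ frames at time zero and one block at each $t_k$. Let $\Lambda$ be the second block. By Theorem 1, the later blocks are independent given $\Lambda$, with laws $\widetilde Q_{t_k}(\Lambda)$. Keep the first frame of each. □

## 5 RANDOM COARSE EVOLUTION

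Now let the coarse state solve

$$dZ_t=b(Z_t)\,dt+a(Z_t)\,dB_t$$

in a closed invariant set $C\subseteq\mathbb R^{d_c}$. Here $B$ is an $m$-dimensional Brownian motion, and $a,b$ are bounded and Lipschitz. Write $K_t$ for the coarse transition kernel. On compact $X$, replace Eq. (1) by

$$Q_t(u)=\int G(c)\,K_t(Ru,dc).\tag{7}$$

If these kernels compose exactly, they define a Markov process $(U_t)_{t\ge0}$ from each initial state. Let $(\mathcal F_t)$ be its completed right-continuous filtration. For a vector martingale $M$, let $M^c$ be its continuous martingale part, and let $\Sigma_t$ be the density of the absolutely continuous part of the covariation matrix $\langle M^c\rangle_t$.

**Theorem 5.** *Suppose the kernels in Eq. (7) compose exactly at all positive times, and one of the following holds.*

*(L) The restriction is Lipschitz and the decoder is $W_2$-Lipschitz.*

*(E) The restriction and decoder are Borel, $C=\mathbb R^m$, and $aa^\top$ is uniformly positive definite.*

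*Then every square-integrable $(\mathcal F_t)$-martingale, of any finite dimension, satisfies*

$$\boxed{\ \operatorname{rank}\Sigma_t\le m\quad\text{for almost every }(t,\omega).\ }$$

*In particular, there is no $(\mathcal F_t)$-Brownian motion of dimension greater than $m$. Under (L), $\langle M^c\rangle$ has no singular part.*

The reason is a comparison of small probabilities. Over a short time $h$, the coarse noise is smaller than $\theta\sqrt h$ with probability of order $\theta^m$. Under either hypothesis, forecast increments inherit this concentration. A Gaussian increment of rank greater than $m$ concentrates only with probability $O(\theta^{m+1})$. Appendix D gives the proof.

The conclusion does not follow from martingale representation for $B$, because the rollout need not be a function of one coarse trajectory. The following examples, constructed in Appendix C, show what the decoder can do.

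**Proposition 6.** *There are exactly composing models of the form (7) with each of the following properties.*

1. *For any $m$, condition (L) holds, and $m$ coordinates that are constant under the coarse equation perform Brownian motion in the rollout.*
2. *With $m=1$, condition (L) holds, and the rollout is a nonconstant pure jump process.*
3. *With $m=0$ and a $1/2$-Hölder decoder, the rollout is Brownian motion on a torus of any prescribed dimension.*

Thus the bound $m$ is attained, Brownian noise can be converted into jumps, and conditions (L) and (E) cannot both be dropped.

## 6 CONCLUSION AND LIMITATIONS

For Lipschitz kernels on a compact space, a composition defect creates forecast memory of order at most $\sqrt\delta+n\delta$, and this order is sharp. Under exact composition and either hypothesis of Theorem 5, a decoder can redirect coarse noise but cannot increase its Brownian dimension.

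The two relaxations are treated separately. We have no quantitative version of Theorem 5 for a positive defect, and under (E) we do not control singular covariation. The defect in Eq. (3) is uniform over states. We do not know the optimal powers of $H$ and $\log(1/\delta)$ in Eq. (6). The results do not characterize the targets that can be approximated when Lipschitz constants diverge.

## A PROOF OF THE FORECAST BOUND

**Conventions.** The function $W_2^2$ is jointly convex under mixtures, and optimal couplings can be chosen measurably (Villani, 2009, Theorem 4.8 and Corollary 5.22). In particular, $W_2(\mu Q_t,\nu Q_t)\le LW_2(\mu,\nu)$.

Convexity also gives, for nonnegative durations with sum at most one,

$$W_2\big((Q_{h_1}\cdots Q_{h_k})(x),\,Q_{h_1+\dots+h_k}(x)\big)\le(k-1)\delta.\tag{8}$$

Indeed, merge the last two factors repeatedly. Each merger costs at most $\delta$, whatever the law produced by the preceding factors.

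For a Hilbert-valued function $g$, put $\operatorname{sd}_\mu g=(\int\|g-\int g\,d\mu\|^2d\mu)^{1/2}$. If $g$ is $\ell$-Lipschitz, an optimal coupling shows that both $\int g\,d\mu$ and $\operatorname{sd}_\mu g$ are $\ell$-Lipschitz functions of $\mu$ in $W_2$.

Fix a 1-Lipschitz Hilbert-valued $f$ and set $g_t=Q_tf$. Then $g_t$ is $L$-Lipschitz, and

$$\|g_t-g_s\|_\infty\le L|t-s|,\qquad\|Q_sg_t-g_{s+t}\|_\infty\le\delta.$$

Define

$$\sigma(x;s,t)=\operatorname{sd}_{Q_s(x)}g_t,\qquad v_t(x)=\sigma(x;0,t),\qquad\eta=2L\delta.$$

**Step 1: variances add approximately.** For $r+s+t\le1$, the law of total variance gives

$$\big(\operatorname{sd}_{(Q_rQ_s)(x)}g_t\big)^2=\big(\operatorname{sd}_{Q_r(x)}Q_sg_t\big)^2+\int\sigma(y;s,t)^2Q_r(x,dy).$$

Replacing $Q_rQ_s$ by $Q_{r+s}$ changes the standard deviation on the left by at most $L\delta$. Replacing $Q_sg_t$ by $g_{s+t}$ changes the one on the right by at most $\delta$. Hence

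$$\left|\sigma(x;r+s,t)-\Big(\sigma(x;r,s+t)^2+\int\sigma(y;s,t)^2Q_r(x,dy)\Big)^{1/2}\right|\le\eta.\tag{9}$$

Taking $s=0$ and squaring yields

$$\int v_t(y)^2Q_r(x,dy)\le2\eta\,\sigma(x;r,t)+\eta^2.\tag{10}$$

**Step 2: a binary tree of variances.** We will prove that, for every $u\in X$ and $s+t\le1$,

$$\sigma(u;s,t)\le2v_{s+t}(u)+34L^{3/2}\sqrt\delta.\tag{11}$$

The case $s=0$ is immediate. For $s>0$, we use dyadic subdivision, as in sewing arguments (Gubinelli, 2004; Lê, 2020).

Bisect $[0,s]$ repeatedly to depth $J$, giving $N=2^J$ leaves. Attach a law $\nu_I$ to every interval $I$ in the tree. At the root it is $\delta_u$. For the left and right halves of $I$, set

$$\nu_{I^-}=\nu_I,\qquad\nu_{I^+}=\nu_IQ_{|I|/2}.$$

For $I=[a,b]$, define

$$\sigma_I^2=\int\sigma(y;b-a,s+t-b)^2\,\nu_I(dy),\qquad S_j^2=\sum_{I\text{ of depth }j}\sigma_I^2.$$

Thus $S_0=\sigma(u;s,t)$. Equation (9) and the triangle inequality in $L^2(\nu_I)$ give

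$$\big|\sigma_I-(\sigma_{I^-}^2+\sigma_{I^+}^2)^{1/2}\big|\le\eta.$$

The triangle inequality in $\ell_2$ then gives $|S_j-S_{j+1}|\le2^{j/2}\eta$. With $\alpha=\eta\sqrt N$, summing the geometric series shows that

$$S_j\le S:=S_J+3\alpha\qquad(0\le j\le J).$$

**Step 3: the tree controls its leaves.** For a leaf $I=[a,a+h]$, where $h=s/N$, time regularity gives

$$\sigma(y;h,s+t-a-h)\le v_{s+t-a}(y)+2L^2h.$$

Therefore

$$S_J\le V+\frac{2L^2}{\sqrt N},\qquad V^2:=\sum_{\text{leaves }I=[a,a+h]}\int v_{s+t-a}^2\,d\nu_I.$$

The first leaf contributes $v_{s+t}(u)^2$. The left endpoint $a$ of any other leaf $I$ is the midpoint of a unique internal interval. Let $I'$ be the left half of that interval. Then $I'$ ends at $a$, and $\nu_I=\nu_{I'}Q_{|I'|}$. By Eq. (10) and Cauchy–Schwarz,

$$\int v_{s+t-a}^2\,d\nu_I\le2\eta\,\sigma_{I'}+\eta^2.$$

Each left half is used exactly once. There are $2^{j-1}$ of them at depth $j$, so

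$$\sum_{I'}\sigma_{I'}\le\sum_{j=1}^J2^{(j-1)/2}S_j\le3\sqrt N\,S.$$

It follows that $V^2\le v_{s+t}(u)^2+6\alpha S+\alpha^2$, and hence

$$S\le v_{s+t}(u)+\sqrt{6\alpha S}+4\alpha+\frac{2L^2}{\sqrt N}.$$

Since $\sqrt{6\alpha S}\le S/2+3\alpha$, we obtain

$$S_0\le S\le2v_{s+t}(u)+28L\delta\sqrt N+\frac{4L^2}{\sqrt N}.$$

If $\delta>0$, choose a power of two with $L/(2\delta)<N\le L/\delta$. If $\delta=0$, let $N\to\infty$. This proves Eq. (11).

**Step 4: the rollout.** The function $g_t$ takes values in the closed convex hull of $f(X)$, so $\sigma\le L$. Equation (10) therefore gives $\mathbb E\,v_\tau(U_1)^2\le8L^2\delta$ whenever $t_1+\tau\le1$. By Eq. (11),

$$\|\sigma(U_1;s,t)\|_2\le40L^{3/2}\sqrt\delta\qquad(t_1+s+t\le1).\tag{12}$$

In the definition of $\mathfrak m$, the case $j=1$ contributes zero, so take $2\le j<k$. By Eq. (8), the forecast $\mathbb E[f(U_k)\mid U_1,\dots,U_j]$ is within $(k-j)\delta$ of $g_{t_k-t_j}(U_j)$. Also, the law of $U_j$ given $U_1$ is within $j\delta$ of $Q_{t_j-t_1}(U_1)$. The standard deviation of the forecast given $U_1$ is thus at most

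$$\sigma(U_1;t_j-t_1,t_k-t_j)+Ln\delta.$$

Its mean given $U_1$ is $\mathbb E[f(U_k)\mid U_1]$. Equation (12) now proves Eq. (5). □

## B PROOF OF THE BOUND ON JOINT LAWS

In this appendix, $\lesssim$ hides a constant depending only on $L$. Note that $\rho\le L$ and $\rho\le Ld$. Let $r(\mu,\nu)$ be the 1-Wasserstein distance for the cost $\rho$. Then $r\le L$ and $r\le LW_2$.

Choose a smallest $\delta$-net $\mathcal N$ of $(X,\rho)$ and a Borel map $\pi:X\to\mathcal N$ with $\rho(x,\pi x)\le\delta$. Minimality makes $\rho$ a metric on $\mathcal N$.

**Step 1: a uniformly convex substitute for transport distance.** For a signed measure $\zeta$ of total mass zero on $\mathcal N$, define

$$\|\zeta\|_{(p)}=\min\Big\{\|a\|_{\ell_p}:\ \zeta=\sum_{z\ne z'}a_{zz'}\frac{\delta_z-\delta_{z'}}{\rho(z,z')}\Big\}.$$

For $p=1$ this is the Kantorovich norm, so $\|\pi_\#\mu-\pi_\#\nu\|_{(1)}$ is within $2\delta$ of $r(\mu,\nu)$. Take $p=1+1/H\in(1,2]$. There are at most $N_\delta^2$ coefficients, so Hölder's inequality gives

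$$\|\zeta\|_{(p)}\le\|\zeta\|_{(1)}\le e^2\|\zeta\|_{(p)}.$$

For $1<p\le2$, the $\ell_p$ norm satisfies (Ball et al., 1994)

$$\Big\|\frac{a+a'}2\Big\|^2+(p-1)\Big\|\frac{a-a'}2\Big\|^2\le\frac{\|a\|^2+\|a'\|^2}2.$$

Choosing minimizing representatives gives the same inequality for $\|\cdot\|_{(p)}$. Following the martingale cotype argument of Pisier (1975), apply it to a random $\zeta$ and its mean $\bar\zeta$. Taking expectations and using Jensen's inequality on the first term yields

$$\mathbb E\|\zeta-\bar\zeta\|_{(p)}^2\le2H\big(\mathbb E\|\zeta\|_{(p)}^2-\|\bar\zeta\|_{(p)}^2\big).$$

Fix $z_0\in\mathcal N$ and put $\Phi(\mu)=\|\pi_\#\mu-\delta_{z_0}\|_{(p)}^2$. The norm in this definition is at most $L$, so

$$|\Phi(\mu)-\Phi(\nu)|\lesssim W_2(\mu,\nu)+\delta.\tag{13}$$

For a random probability measure $\mu$ with mean $\bar\mu$, we have shown that

$$\mathbb E\,r(\mu,\bar\mu)^2\lesssim H\big(\mathbb E\Phi(\mu)-\Phi(\bar\mu)\big)+\delta^2.\tag{14}$$

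**Step 2: repeated reconstruction nearly preserves the reconstruction law.** Call a random state $Y$ *generated* if its law has the form $\nu Q_t$. Let $Y$ be generated, and let $Y'$ have conditional law $P^j(Y)$, where $j\ge1$.

By Eq. (8), the laws of $Y$ and $Y'$ are within $j\delta$ in $W_2$. The conditional mean of the random measure $P(Y')$ is $P^{j+1}(Y)$, which is within $j\delta$ of $P(Y)$. Equation (13) therefore shows that both $\mathbb E\Phi(P(Y'))$ and $\mathbb E\Phi(P^{j+1}(Y))$ are within $O(j\delta)$ of $\mathbb E\Phi(P(Y))$.

Apply Eq. (14) conditionally on $Y$ and take expectations. Since also $r(P^{j+1}(Y),P(Y))^2\le L^2j\delta$, we obtain

$$\mathbb E\,r(P(Y),P(Y'))^2\lesssim Hj\delta.\tag{15}$$

**Step 3: from first-order to quadratic transport.** We claim that, for generated $Y$ and $Y'\sim P(Y)$,

$$\|\rho(Y,Y')\|_2\lesssim\sqrt{H\delta}\,\log(1/\delta).\tag{16}$$

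For any coupling $(A,B)$ of $P(u)$ and $P(v)$, Eq. (3) and convexity give

$$\rho(u,v)\le2\delta+W_2(P^2(u),P^2(v))\le2\delta+\|\rho(A,B)\|_2.\tag{17}$$

Start two chains at $(A_0,B_0)=(Y,Y')$. Given their past, draw $(A_{j+1},B_{j+1})$ from a coupling of $P(A_j)$ and $P(B_j)$ that is optimal for the cost $\rho$. Write

$$\rho_j=\rho(A_j,B_j),\qquad r_j=r(P(A_j),P(B_j)).$$

Given $Y$, the laws of $A_j$ and $B_j$ are $P^j(Y)$ and $P^{j+1}(Y)$. Equation (15) and the triangle inequality give $\mathbb Er_j^2\lesssim H(j+1)\delta$.

Let $\tau$ be the first $j\ge1$ with $\rho_j\le2r_{j-1}$. The conditional mean of $\rho_{j+1}$ is $r_j$, so Markov's inequality gives $\Pr(\tau>k)\le2^{-k}$. By Eq. (17),

$$\rho_{\tau\wedge j}\le2\delta+\mathbb E\big[\rho_{\tau\wedge(j+1)}^2\,\big|\,A_0,B_0,\dots,A_j,B_j\big]^{1/2}.$$

Take $L^2$ norms and iterate. This gives

$$\|\rho_0\|_2\le2k\delta+\|\rho_{\tau\wedge k}\|_2\le2k\delta+\Big(4\sum_{j<k}\mathbb Er_j^2+L^22^{-k}\Big)^{1/2}.$$

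Choosing $k=\lceil\log_2(1/\delta)\rceil$ proves Eq. (16).

**Step 4: one observable distinguishes the reconstruction laws.** We use Bourgain's embedding theorem in its explicit form (Bourgain, 1985; Matoušek, 2002, Chapter 15). It provides weights $\lambda_E\ge0$ on the nonempty subsets $E\subseteq\mathcal N$, summing to one, such that

$$F(u)=\big(\sqrt{\lambda_E}\,\rho(u,E)\big)_E$$

satisfies $\rho(z,z')\lesssim H\|F(z)-F(z')\|$ for $z,z'\in\mathcal N$. The formula defines $F$ on all of $X$, where it is 1-Lipschitz for $\rho$. Consequently

$$\rho(u,v)\lesssim H\big(\|F(u)-F(v)\|+\delta\big).$$

Fix $s\le1-t_1$. Given $U_1$, draw $Y$ and $\widetilde Y$ independently from $Q_s(U_1)$. Both are generated. Jensen's inequality and Eq. (16) give

$$\|F(Y)-PF(Y)\|_2\lesssim\sqrt{H\delta}\,\log(1/\delta),$$

and the same holds for $\widetilde Y$. Equation (12), with $f=F/L$ and $t=0$, gives $\|PF(Y)-PF(\widetilde Y)\|_2\lesssim\sqrt\delta$. Therefore

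$$\|\rho(Y,\widetilde Y)\|_2\lesssim H^{3/2}\log(1/\delta)\sqrt\delta.\tag{18}$$

**Step 5: coupling the sequences.** Fix $k\ge3$, and take $s=t_{k-1}-t_1$ and $h=t_k-t_{k-1}$. Since $PQ_h$ is within $\delta$ of $Q_h$,

$$W_2(Q_h(u),Q_h(v))\le L\rho(u,v)+2\delta.$$

Apply this to $(Y,\widetilde Y)$ and average over $\widetilde Y$. Convexity and Eq. (3) give

$$\big\|W_2(Q_h(Y),Q_{s+h}(U_1))\big\|_2\le L\|\rho(Y,\widetilde Y)\|_2+3\delta.$$

Given $U_1$, the laws of $U_{k-1}$ and $Y$ are within $n\delta$ by Eq. (8). Using Eq. (18), we conclude that

$$\big\|W_2\big(Q_{t_k-t_{k-1}}(U_{k-1}),Q_{t_k-t_1}(U_1)\big)\big\|_2\le c_LH^{3/2}\log(1/\delta)\sqrt\delta+Ln\delta.\tag{19}$$

For $k=2$ the left side is zero.

Set $V_1=U_1$. Given the joint past, draw $(U_k,V_k)$ from an optimal coupling of the two laws in Eq. (19). The first sequence is the rollout. The conditional law of $V_k$ depends only on $V_1$, so the second is the direct sequence. Equation (19) bounds every $\|d(U_k,V_k)\|_2$, which proves Eq. (6). □

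## C THE CONSTRUCTIONS

### C.1 PROOF OF THEOREM 2

Call an index *late* if $n/2+1\le k\le n$. At least $n/3$ indices are late, and they satisfy $t_k-t_1\ge1/2$. We will use the following test:

$$\|d(V_k,V_{k-1})\|_2-\|d(U_k,U_{k-1})\|_2\ge\gamma>0\ \text{ for all late }k\quad\Longrightarrow\quad\mathfrak d\ge\gamma/4.\tag{20}$$

Indeed, in any coupling the errors $e_k=\|d(U_k,V_k)\|_2$ satisfy $e_k+e_{k-1}\ge\gamma$ at late indices. Summing squares gives $n^{-1}\sum_ke_k^2\ge\gamma^2/12$.

**A weak diffusion gives $\sqrt\delta$.** Let $X$ be the unit circle in $\mathbb C$ with Euclidean distance. Use a coarse clock:

$$C=X\times[0,1],\qquad Ru=(u,0),\qquad\phi_t(u,\tau)=(u,\min\{\tau+t,1\}).\tag{21}$$

For a standard normal $\xi$, put

$$G(u,\tau)=\operatorname{Law}\big(u\exp(i\sqrt{\delta(\tau+\delta)}\,\xi)\big).$$

The derivative of $\sqrt{\delta(\tau+\delta)}$ is at most $1/2$, so Eq. (2) holds with $L=3$. Splitting a transition adds $\delta^2$ to the variance of the angle. It therefore changes its standard deviation by at most $\delta$, which gives Eq. (3).

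Each rollout step has angular variance $v=\delta(1/n+\delta)\le\delta/5$. Taking $f(u)=u$, $j=n-1$ and $k=n$ gives

$$\mathfrak m^2\ge e^{-v}\big(1-e^{-(n-2)v}\big)\ge c\delta.$$

The rollout has $\|U_k-U_{k-1}\|_2^2\le\delta/5$. At late indices, the variance of $V_k$ given its past is at least $1-e^{-\delta/2}\ge\delta/3$. Equation (20) gives $\mathfrak d\ge c\sqrt\delta$.

**A hidden velocity gives $n\delta$.** Put $\beta=\min\{\delta,1/n\}/3$. Let $X=C$ be the product of the unit circle and $[-\beta,\beta]$, with $R=\phi_t=\mathrm{Id}$. Define

$$G(u,y)=\operatorname{Law}(ue^{iy},\epsilon y),$$

where $\epsilon=-1$ with probability $1/n$ and $\epsilon=1$ otherwise. This decoder is 2-Lipschitz. Each call moves the state by at most $3\beta\le\delta$, so Eq. (3) holds. Start from $(1,\beta)$ and write $U_k=(u_k,y_k)$.

Given $U_1$, consider two events: there is no further sign change, or there is exactly one and it occurs by step $n/2$. Both have probability at least $1/(3e)$. The angles of $u_n$ on these events differ by an amount in $[n\beta,2n\beta]\subset[0,2/3]$. Since $u_n$ is a function of $U_{n-1}$, taking $f(u,y)=u$ gives $\mathfrak m\ge cn\beta$.

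In the direct sequence, the angle always lies in $[0,2\beta]$. With probability at least $1/3$, the rollout has no sign change at all and its angle at step $k$ is $k\beta$. Hence $\mathfrak d\ge cn\beta$. Choosing the better of the two models proves part 1.

**Many coordinates separate the two measures of memory.** Let $\delta=1/N$ and $X=(\mathbb R/\mathbb Z)^N$, with $d$ the average of the coordinate distances. For $\Xi$ uniform on $[0,1]$ and an independent fair sign $\epsilon$, put

$$\xi_p=\tfrac12\epsilon\,(1-\Xi/p)_+,\qquad0<p\le1.$$

This variable is zero with probability $1-p$ and is otherwise uniform on the circle. It is absolutely continuous in $p$, with

$$\mathbb E|\partial_p\xi_p|=\frac14,\qquad\mathbb E|\partial_p\xi_p|^2=\frac1{12p}.\tag{22}$$

Use the clock in Eq. (21). The decoder adds an independent copy of $\xi_{p(\tau)}$ to each coordinate, where $p(\tau)=1-e^{-\tau-\delta}\ge\delta/2$. It is 1-Lipschitz in the state. For all $\tau\ge0$, its $W_2$ speed in $\tau$ is at most

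$$\Big(\frac1{16}+\frac1{12pN}\Big)^{1/2}<\frac12.$$

Two transitions correspond to the parameter $\tau=s+t+\delta$, so Eq. (3) holds.

The fraction of coordinates resampled in one rollout step has $L^2$ norm at most $1/n+2\delta$. For $n=12$, this gives $\|d(U_k,U_{k-1})\|_2\le1/24+\delta$. At a late index, each coordinate of $V_k$ is freshly uniform with probability at least $1/3$, so $\mathbb E\,d(V_k,V_{k-1})\ge1/12$. Equation (20) proves part 2. □

### C.2 PROOF OF PROPOSITION 6

Write $\mathbb T=\mathbb R/\mathbb Z$. We embed each circle in the plane and extend the coefficients to bounded Lipschitz functions.

For part 1, let $X=C=\mathbb T^m\times\mathbb T^m$ and $R=\mathrm{Id}$. The coarse equation fixes $x$ and moves $y$ by Brownian motion. With independent fair signs $\epsilon_i$, use the d'Alembert average

$$G(x,y)=\operatorname{Law}\big((x_i+\epsilon_iy_i)_i,\,0\big).$$

Two transitions add $\epsilon_i(y_i+B_s^i)+\epsilon_i'\widetilde B_t^i$ to $x_i$. By symmetry, this has the same law as $\epsilon_i(y_i+B_{s+t}^i)$, independently across $i$. Composition is exact, and from $y=0$ the first component is Brownian motion.

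For part 2, let $X=C=\mathbb T\times[-1,1]$ and $R=\mathrm{Id}$. Keep $x$ fixed and let

$$dY=\tfrac12Y(1-Y^2)\,dt+(1-Y^2)\,dB.$$

Itô's formula gives $\mathbb E(1-Y_t^2)=e^{-t}(1-y^2)$. Put $G(x,y)=\operatorname{Law}(x+\xi_{y^2},0)$, with $\xi_0=0$. By Eq. (22), its $W_2$ speed in $y$ is at most $1/\sqrt3$. A transition outputs $(x,0)$ with probability $e^{-t}(1-y^2)$, and otherwise a uniform point of $\mathbb T\times\{0\}$. These kernels compose exactly, and from $y=0$ the rollout jumps at rate one.

For part 3, take $X=\mathbb T^r$, $C=X\times[0,\infty)$, $Ru=(u,0)$, drift $(0,1)$, and $G(u,\tau)=\operatorname{Law}(u+\sqrt\tau\,\xi)$ for a standard normal $\xi\in\mathbb R^r$. Then $Q_t$ is the heat kernel. This is the clock mechanism of Anonymous (2027, Proposition 4). □

## D PROOF OF THE BOUND ON NOISE DIMENSION

Let $\mathcal F_s^0$ be the completion of $\sigma(U_t:t\le s)$. We choose $\Sigma$ predictable, so that $\Sigma_s$ is $\mathcal F_s^0$-measurable for $s>0$.

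**Step 1: reduction to forecasts.** It suffices to treat the right-continuous regularizations of

$$M_s=g_{T-s}(U_s),\qquad g_t=Q_tf,\qquad0<s<T,\tag{23}$$

where $f:X\to\mathbb R^r$ is Lipschitz under (L) and bounded Borel under (E).

To see this, note that finite sums of products $\prod_jf_j(U_{t_j})$, with Lipschitz $f_j$, are dense in $L^2(\mathcal F_\infty)$. Between consecutive times $t_j$, the martingale of any vector of such sums is a linear image of a process of the form (23). The linear map is known at the start of the interval and cannot increase rank.

If terminal values converge in $L^2$, the Kunita–Watanabe inequality shows that the covariations of the continuous parts converge in expected total variation. Absolute continuity passes to the limit. A subsequence of the densities converges almost everywhere, so the rank bound passes to the limit as well.

The function $s\mapsto\mathbb E|g_{T-s}(U_s)|^2$ is monotone. Hence the regularization agrees almost surely with Eq. (23) outside a countable set of times. All times used below avoid this set.

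**Step 2: increments are Gaussian at almost every time.** This step uses only standard martingale theory. On an enlarged probability space there is an $r$-dimensional Brownian motion $W$ such that, for almost every $s$,

$$\frac{M_{s+h}-M_s-\Sigma_s^{1/2}(W_{s+h}-W_s)}{\sqrt h}\longrightarrow0\quad\text{in probability as }h\downarrow0.\tag{24}$$

Split $M$ into a continuous part with absolutely continuous covariation, a continuous part with singular covariation, and a purely discontinuous part.

The first part can be written as $\int\Sigma^{1/2}dW$ (Karatzas and Shreve, 1991, Theorem 3.4.2). It satisfies Eq. (24) by the Itô isometry and Lebesgue differentiation of the $L^2(\Omega)$-valued function $s\mapsto\Sigma_s^{1/2}$.

For almost every $s$, the covariation of the second part has derivative zero almost surely. Lenglart's inequality makes its increment $o(\sqrt h)$ in probability.

The third part $M^d$ is an $L^2$ limit of martingales $A^{(l)}$ of integrable variation (Dellacherie and Meyer, 1982, Chapter VIII). The expected variation of $A^{(l)}$ is a monotone function of time, so its increment is $O(h)$ in $L^1$ at almost every $s$. The monotone functions $s\mapsto\mathbb E|M_s^d-A_s^{(l)}|^2$ have derivatives whose integrals tend to zero. Along a subsequence, these derivatives tend to zero almost everywhere. Letting first $h\to0$ and then $l\to\infty$ shows that the increment of $M^d$ is also $o(\sqrt h)$ in probability. This proves Eq. (24).

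**Step 3: a concentration estimate suffices.** Assume $r>m$, and fix a time $s$ at which Eq. (24) holds. For $\kappa>0$, let $E\in\mathcal F_s^0$ be the event that $\operatorname{tr}\Sigma_s\le1/\kappa$ and at least $m+1$ eigenvalues of $\Sigma_s$ are at least $\kappa$.

We will find constants $c,K>0$ and $\mathcal F_s^0$-measurable centers $y_h$ such that, for every sufficiently small $\theta>0$,

$$\liminf_{h\downarrow0}\Pr\big(E,\ |M_{s+h}-y_h|\le K\theta\sqrt h\big)\ge c\,\theta^m\Pr(E).\tag{25}$$

On $E$, a Gaussian law with covariance $\Sigma_s$ gives any ball of radius $2K\theta$ probability at most $(2K\theta/\sqrt\kappa)^{m+1}$. The increment of $W$ is independent of $\mathcal F_s^0$, so Eqs. (24) and (25) imply

$$c\,\theta^m\Pr(E)\le(2K\theta/\sqrt\kappa)^{m+1}\Pr(E).$$

Letting $\theta\to0$ gives $\Pr(E)=0$. Letting $\kappa\to0$ then gives the rank bound.

**Step 4: concentration under (L).** The standard estimates for Lipschitz stochastic differential equations show that $Q_t(u)$ is $W_2$-Lipschitz in $u$, uniformly for $t\le T$, and continuous in $t\ge0$. Here $Q_0(u)=P(u)=G(Ru)$. Composition therefore extends to $PQ_t=Q_tP=Q_t$.

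Put $g=g_{T-s-h}$ and $y_h=g(U_s)$. Since $Pg=g$ and $Q_sP=Q_s$,

$$\mathbb E\int|g(v)-y_h|^2P(U_s,dv)=\mathbb E\big[P|g|^2(U_s)-|g(U_s)|^2\big]=0.$$

Thus, almost surely, $g$ is constant under $G(RU_s)$. Coupling this law optimally with $G(z)$ gives a constant $K_1$, independent of $s$ and $h$, such that

$$\int|g(v)-y_h|^2G(z,dv)\le K_1^2|z-RU_s|^2\qquad(z\in C).\tag{26}$$

Integrating against $K_h(RU_s,dz)$ bounds the conditional variance of $M_{s+h}$ by a constant times $h$. Hence $\langle M\rangle$, and with it $\langle M^c\rangle$, is absolutely continuous.

Uniformly in its starting point, the coarse solution satisfies $Z_h-Z_0=a(Z_0)B_h+O(h)$ in $L^2$. For $\theta\le1$, it follows that

$$\Pr\big(|Z_h-Z_0|\le(\|a\|_\infty+1)\theta\sqrt h\big)\ge c_m\theta^m-o(1),$$

with $c_m>0$. On this event, Eq. (26) and Chebyshev's inequality put the decoded value of $g$ within $2K_1(\|a\|_\infty+1)\theta\sqrt h$ of $y_h$ with probability at least $3/4$. This proves Eq. (25).

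**Step 5: concentration under (E).** A uniformly elliptic diffusion with bounded Lipschitz coefficients has a transition density $p_t$. For some $A\ge1$ and all $0<t\le T$, it satisfies

$$p_t(z,z')\ge A^{-1}t^{-m/2}e^{-A|z-z'|^2/t},\qquad p_t(z,z')+t|\partial_tp_t(z,z')|\le At^{-m/2}e^{-|z-z'|^2/(At)}$$

(Aronson, 1968; Ladyženskaja et al., 1968, Chapter IV). For $\theta\le1/A$, these bounds give $p_h\ge A^{-2}\theta^mp_{\theta^2h}$. Any decoder preserves an inequality between measures, so

$$Q_h(u)\ge A^{-2}\theta^mQ_{\theta^2h}(u).\tag{27}$$

The derivative bound also gives $\|g_{T-s-h}-g_{T-s}\|_\infty=O(h)$.

Put $K_2=1+2/\sqrt\kappa$, and define the random set

$$D_h=\big\{v\in X:\ |g_{T-s}(v)-M_s|\le K_2\theta\sqrt h\big\},$$

which depends only on $U_s$. Apply Eq. (24) at lag $\theta^2h$. Since $\operatorname{tr}\Sigma_s\le1/\kappa$ on $E$, Chebyshev's inequality gives

$$\liminf_{h\downarrow0}\Pr(E,\ U_{s+\theta^2h}\in D_h)\ge\tfrac34\Pr(E).$$

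By the Markov property and Eq. (27),

$$\liminf_{h\downarrow0}\Pr(E,\ U_{s+h}\in D_h)\ge\tfrac34A^{-2}\theta^m\Pr(E).$$

When $U_{s+h}\in D_h$, we have $|M_{s+h}-M_s|\le K_2\theta\sqrt h+O(h)$. This proves Eq. (25) with $y_h=M_s$ and $K=2K_2$.

Finally, an $r$-dimensional Brownian motion stopped at time one has $\Sigma_t=I_r$ for $t<1$. The rank bound forces $r\le m$. □
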